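# A short proof of the convergence rate of the restricted Delaunay support estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random sample in $\mathbb R^d$ whose density has a compact support $S$ with $\mathcal C^2$ boundary and is bounded below on $S$ by a positive multiple of $d(x,\partial S)^\alpha$, with $\alpha\ge0$. Aaron estimates $S$ by the union of the Delaunay simplices of circumradius at most $r$. We give a short proof that, for fixed $r$ below the reach of $S$, this estimator and its boundary converge almost surely in Hausdorff distance at the rate $(\ln n/n)^{2/(d+1+2\alpha)}$. The proof uses one inequality between squared distance functions and the variance identity for convex combinations. The original statement allows every $r$ below the smallest radius of curvature of $\partial S$. We show that within this range it is true exactly when $r$ does not exceed the reach.

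*AMS subject classifications:* 62G05, 62G20, 60D05.

*Keywords and phrases:* support estimation, Delaunay complex, alpha-shape, reach.

## 1. Introduction

We observe independent points $\mathcal X_n=\{X_1,\dots,X_n\}$ of $\mathbb R^d$ with a common density $f$, and we wish to recover the support $S$ of $f$ and its boundary. Suppose first that $f$ is bounded away from zero on $S$ and that $\partial S$ is smooth. A union of small balls centred at the observations then has an error of order $(\ln n/n)^{1/d}$ [10]. When $S$ is convex, the convex hull $\mathcal H(\mathcal X_n)$ improves this to $(\ln n/n)^{2/(d+1)}$ [12]. Rodríguez-Casal [15] obtained the faster rate without convexity, using the $r$-convex hull under a rolling ball condition. Aaron [1] proposed three polyhedral estimators and allowed $f$ to vanish at the boundary.

**Definition 1.** A $d$-simplex $\sigma$ with vertices in $\mathcal X_n$ is a *Delaunay simplex* if its open circumscribed ball $\mathcal B(O_\sigma,r_\sigma)$ contains no observation. Let $\mathcal D_r$ be the family of Delaunay simplices with $r_\sigma\le r$. The *restricted Delaunay polyhedron* $D_r=D_r(\mathcal X_n)$ is their union.

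**Definition 2.** The *local convex hull* is $H_r=\bigcup_i\mathcal H(\overline{\mathcal B}(X_i,r)\cap\mathcal X_n)$. The *Rips polyhedron* $R_r$ is the union of the simplices with vertices in $\mathcal X_n$ and all edges shorter than $r$.

The main result of [1], Theorem 1 there, is a rate for $D_r$ and $\partial D_r$ with $r$ fixed. Its proof has four cases and twelve lemmas, and it treats empty balls, empty lenses and empty ellipsoids separately. Arias-Castro and Rodríguez-Casal [4] obtain related estimates for the edges of the alpha-shape of a uniform planar sample, by computing intersections of circles. The estimator $H_r$ is studied further in [2], and supports of lower dimension in [3, 11]. We know of no other proof for $D_r$ that covers every dimension and every $\alpha$.

Our proof uses a single fact about the sample: near $S$, the *squared* distances to $\mathcal X_n$ and to $S$ differ by at most a constant times the claimed rate (Lemma 1). This fact holds in the same form inside and outside $S$, so the position of a circumcentre never matters. It shows that a point lying deep enough in $S$ belongs to a Delaunay simplex of radius less than $r$. It also bounds from above the variance of the vertices of a simplex of $\mathcal D_r$ about any of its points. An exterior tangent ball bounds the same variance from below, and subtracting the two bounds controls the distance to $S$.

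Several ingredients are borrowed.

- Lemma 1 adapts to squared distances the argument by caps and nets used for convex hulls in [12, 8]. The corresponding fact for balls of one fixed radius underlies [15] and [1]. A deterministic second-order comparison of offsets, for manifolds without boundary, appears in [16, Lemma 15].
- The shrinking of an empty ball in Lemma 2 is used in [1] and by Divol [11, proof of Proposition 3.4].
- Inequality (5) is a form of a lemma of Attali, Lieutier and Salinas [5, Lemma 12].
- Lemma 4 is a standard passage from sets to boundaries, in the spirit of [9].

Our contribution is to reduce the whole theorem to Lemma 1, mainly through inequality (6).

Section 2 fixes the notation and hypotheses. Section 3 states the results, including a necessary correction to the range of $r$ in [1]. The main theorem is proved in Sections 4.1 and 4.2, and the complementary results in Sections 4.3 and 4.4.

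## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

We write $\mathcal B(x,t)$ and $\overline{\mathcal B}(x,t)$ for the open and closed balls, $d(x,A)$ for the distance to a set, and $d_H$ for the Hausdorff distance. The volume of the unit ball of $\mathbb R^k$ is $\theta_k$, with $\theta_0=1$. A set is called *empty* if it contains no observation. "E.a.s." means almost surely for all large $n$.

We use one classical fact about Delaunay simplices: if $\mathcal X_n$ is not contained in a hyperplane, their union is $\mathcal H(\mathcal X_n)$ [6, Chapter 4]. Since the sample has a density, this applies almost surely for $n>d$.

### 2.2. Hypotheses

The statistical model is that of [1].

**(H)** The support $S\subset\mathbb R^d$ is a compact $d$-dimensional manifold with $\mathcal C^2$ boundary. There are $f_0>0$ and $\alpha\ge0$ such that $f(x)\ge f_0\,d(x,\partial S)^\alpha$ for all $x\in S$.

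We set
$$\varepsilon_n=(\ln n/n)^{2/(d+1+2\alpha)}.$$

Let $u_p$ be the outward unit normal at $p\in\partial S$. If $x\notin S$ and $p$ is a nearest point of $S$ to $x$, then $x=p+d(x,S)u_p$. By the tubular neighbourhood theorem there is $\rho_0>0$ such that, for all $p\in\partial S$ and $0<\rho\le\rho_0$,
$$\overline{\mathcal B}(p-\rho u_p,\rho)\subset S,\qquad \mathcal B(p+\rho u_p,\rho)\cap S=\emptyset .$$
For these $\rho$, the set $S$ is a union of closed balls of radius $\rho$. Indeed, a point of $S$ is either the centre of such a ball or lies in the inner tangent ball at its nearest boundary point.

Let $\tau_S\in[\rho_0,\infty]$ be the supremum of the radii $\tau$ such that
$$\mathcal B(p+\tau u_p,\tau)\cap S=\emptyset\qquad\text{for all }p\in\partial S. \tag{1}$$
This number is the *reach* of $S$, that is, the infimum of $d(c,S)$ over the points $c$ having several nearest points in $S$ [13, Theorem 4.8(12)]. We need this identification only in Section 4.4.

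Finally, $r_S$ is the smallest radius of curvature of $\partial S$, the inverse of the largest absolute principal curvature.

## 3. Properties of the estimators

### 3.1. About the restricted Delaunay polyhedron

**Theorem 1.** *Assume (H) and fix $0<r<\tau_S$. There is a deterministic constant $C$ such that*
$$d_H(D_r,S)\le C\varepsilon_n\quad\text{and}\quad d_H(\partial D_r,\partial S)\le C\varepsilon_n\qquad\text{e.a.s.}$$

The proof gives $C$ explicitly. The statement printed in [1] multiplies the distances by $\varepsilon_n$ where its abstract and lemmas show that division is meant. It also asks for $r<r_S$, a point we return to in Section 3.3.

### 3.2. About the two other estimators

**Theorem 2.** *Assume (H), and let $r_n\ge\lambda\sqrt{\varepsilon_n}$ for some $\lambda>0$ and all large $n$. There is a fixed $r>0$ such that $D_r\subset R_{r_n}\subset H_{r_n}$ e.a.s. Moreover, there is a constant $C$ such that, for $E_n=R_{r_n}$ and for $E_n=H_{r_n}$,*
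$$d_H(E_n,S)\le Cr_n^2\quad\text{and}\quad d_H(\partial E_n,\partial S)\le Cr_n^2\qquad\text{e.a.s.}$$

This covers Property 1 and Theorems 2 to 5 of [1]. Where the radius $\lambda\varepsilon_n$ is printed there, we read $\lambda\sqrt{\varepsilon_n}$, which is the radius derived in Section 4.1.3 of that paper.

### 3.3. A remark about the range of the radius

The argument of [1] treats the exterior tangent balls of radius $r_S$ as disjoint from $S$ (see Lemmas 4 and 6 there). It therefore tacitly assumes $r_S\le\tau_S$. In that case Theorem 1 covers every $r<r_S$.

Curvature alone does not guarantee this inequality. For two unit balls separated by a gap of width $2g<2$, with $d\ge2$, we have $r_S=1$ and $\tau_S=g$. The next result settles the radii that Theorem 1 leaves out.

**Proposition 1.** *Assume (H).*

*(a) If $r>\tau_S$, there is a fixed point $x\notin S$ that belongs to $D_r$ e.a.s. In particular, $D_r$ is not consistent.*

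*(b) If $r=\tau_S<r_S$, the conclusion of Theorem 1 holds.*

Thus Theorem 1 of [1] is false when $\tau_S<r<r_S$, and we prove it in every other case.

## 4. Proofs

### 4.1. Proof of Theorem 1

Put $\rho=\min(r,\rho_0)$ and
$$\eta_n=\left(\frac{d+2}{f_0\,\theta_{d-1}\,\rho^{(d-1)/2}}\;\frac{\ln n}{n}\right)^{2/(d+1+2\alpha)},\qquad \delta_n=10\,\eta_n. \tag{2}$$
Thus $\delta_n$ is a constant multiple of $\varepsilon_n$. The following lemma is proved in Section 4.2.

**Lemma 1.** *For every fixed $r>0$, e.a.s.,*
$$d(c,\mathcal X_n)^2<d(c,S)^2+r\delta_n\qquad\text{for all $c$ with } d(c,S)\le r. \tag{3}$$

The rest of this section is deterministic. We assume that (3) holds, that $\delta_n\le r$, and that $\mathcal X_n\subset S$ is not contained in a hyperplane. We fix $\tau>r$ satisfying (1).

#### 4.1.1. First part: points of the support

**Lemma 2.** *If $\overline{\mathcal B}(x,\delta_n)\subset S$, then $x\in D_r$.*

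*Proof.* If $|c-x|\le r$, then $d(c,S)\le r-\delta_n$, and (3) gives
$$d(c,\mathcal X_n)^2<(r-\delta_n)^2+r\delta_n\le r^2 .$$
So no empty open ball of radius $r$ has $x$ in its closure. The same is true of larger open balls and of open half-spaces, since one having $x$ in its closure contains a ball of radius $r$ that does too.

The statement for half-spaces gives $x\in\mathcal H(\mathcal X_n)$, so $x$ lies in a Delaunay simplex $\sigma$. The statement for balls then gives $r_\sigma<r$. ∎

#### 4.1.2. Second part: points of the estimator

**Lemma 3.** *If $x\in D_r$, then $d(x,S)\le \dfrac{r\delta_n}{2(\tau-r)}$.*

*Proof.* Write $x=\sum\lambda_ix_i$ as a convex combination of the vertices of some $\sigma\in\mathcal D_r$. Put $h=d(x,S)$ and $v=\sum\lambda_i|x_i-x|^2$. Expanding the squares gives the variance identity
$$\sum\lambda_i|x_i-z|^2=|x-z|^2+v\qquad\text{for all }z\in\mathbb R^d. \tag{4}$$
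We apply it at two points $z$.

If $h>0$, write $x=p+hu_p$ and take $z=p+\tau u_p$. By (1), each $x_i$ is at distance at least $\tau$ from $z$. Hence $\tau^2\le(\tau-h)^2+v$, that is,
$$v\ge 2\tau h-h^2. \tag{5}$$
This also holds when $h=0$.

Next take $z=O_\sigma$, and put $s=d(O_\sigma,S)$. We have $s\le d(O_\sigma,\mathcal X_n)=r_\sigma\le r$. Also $|x-O_\sigma|\ge|s-h|$, because $d(\cdot,S)$ is 1-Lipschitz. By (4) and (3),
$$v=r_\sigma^2-|x-O_\sigma|^2\le s^2+r\delta_n-(s-h)^2\le r\delta_n+2rh-h^2. \tag{6}$$
Comparing (5) and (6) gives $2(\tau-r)h\le r\delta_n$. ∎

#### 4.1.3. Conclusion

**Lemma 4.** *Let $0<\Delta\le\rho_0/2$. Suppose that a compact set $E$ contains every $x$ with $\overline{\mathcal B}(x,\Delta)\subset S$, and that $d(x,S)\le\Delta$ for all $x\in E$. Then $d_H(E,S)\le2\Delta$ and $d_H(\partial E,\partial S)\le2\Delta$.*

*Proof.* For $p\in\partial S$, the tangent balls show that $p-\Delta u_p\in E$ and $p+2\Delta u_p\notin E$. The segment between these two points meets $\partial E$, so $d(p,\partial E)\le2\Delta$.

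The points at distance more than $\Delta$ from $\partial S$ form two open sets. The one inside $S$ is contained in $E$, and the one outside $S$ is disjoint from $E$. Neither meets $\partial E$, which proves the bound for the boundaries.

Finally, a point of $S\setminus E$ is within $\Delta$ of some $p\in\partial S$, hence within $2\Delta$ of $p-\Delta u_p\in E$. ∎

By Lemmas 1, 2 and 3, Lemma 4 applies e.a.s. to $E=D_r$ with $\Delta=\max\big(1,\frac{r}{2(\tau-r)}\big)\delta_n$. Both distances in Theorem 1 are therefore e.a.s. at most
$$\max\Big(2,\frac r{\tau-r}\Big)\,\delta_n. \qquad ∎$$

### 4.2. Proof of Lemma 1

Write $\eta=\eta_n$, and take $n$ large enough that $5\eta\le\rho$. Let $K=\{c: d(c,S)\le r\}$.

Fix $c\in K$. Let $p$ be a point of $S$ nearest to $c$, and put $s=|c-p|$, which may be zero. Choose a ball with $p\in\overline{\mathcal B}(o,\rho)\subset S$. Since $p$ is also the point of this ball nearest to $c$, it lies on the segment $[c,o]$. So $c=p-su$ and $o=p+\ell u$ for some unit vector $u$ and some $\ell\in[0,\rho]$.

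Consider the cylinder
$$Z_c=\{p+au+w:\ 2\eta\le a\le3\eta,\ \ w\perp u,\ \ |w|^2\le\rho\eta\}.$$
For these values of $a$ we have $|\ell-a|\le\rho-2\eta$. Since $5\eta\le\rho\le r$ and $s\le r$, every $y\in Z_c$ satisfies
$$|y-o|^2\le(\rho-2\eta)^2+\rho\eta\le(\rho-\eta)^2,$$
$$|y-c|^2\le(s+3\eta)^2+\rho\eta\le s^2+9r\eta .$$
The first line shows that $Z_c$ lies in $S$ at distance at least $\eta$ from $\partial S$. By (H) and (2),
$$P(X_1\in Z_c)\ge f_0\eta^\alpha\cdot\eta\,\theta_{d-1}(\rho\eta)^{(d-1)/2}=(d+2)\frac{\ln n}{n}.$$
So $Z_c$ is empty with probability at most $n^{-d-2}$. When it is not empty, the second line shows that the function
$$g_n=d(\cdot,\mathcal X_n)^2-d(\cdot,S)^2$$
satisfies $g_n(c)\le9r\eta$.

Choose a deterministic $(1/n)$-net of $K$ with $O(n^d)$ points. By the union bound and the Borel–Cantelli lemma, e.a.s. $g_n\le9r\eta$ on the whole net. On $K$, both distance functions are 1-Lipschitz and bounded by $L=r+\operatorname{diam}S$, so $g_n$ is $4L$-Lipschitz there. Since $n\eta_n\to\infty$, we obtain e.a.s.
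$$\sup_K g_n\le 9r\eta+4L/n<10r\eta=r\delta_n. \qquad ∎$$

This completes the proof of Theorem 1.

### 4.3. Proof of Theorem 2

Take $\tau=\rho_0$ and $r\le\rho_0/2$, so that $\rho=r$. Lemma 3 gives $h\le\delta_n/2$ on $D_r$, and then (6) gives $v\le2r\delta_n$. At the midpoint of an edge, $v$ is a quarter of the squared length. So, e.a.s., every edge of a simplex of $\mathcal D_r$ has squared length at most
$$8r\delta_n=C'\,r^{(2+2\alpha)/(d+1+2\alpha)}\,\varepsilon_n ,$$
where $C'$ does not depend on $r$. Fix $r$ so small that this is less than $\lambda^2\varepsilon_n$. Then $D_r\subset R_{r_n}$ e.a.s. The inclusion $R_{r_n}\subset H_{r_n}$ follows from the definitions.

A point $x\in H_{r_n}$ is a convex combination of observations lying in one ball $\overline{\mathcal B}(X_j,r_n)$. The definition of $v$ and identity (4) with $z=X_j$ give $h^2\le v\le r_n^2$. Inequality (5) holds for any convex combination of points of $S$, so $h\le r_n^2/\rho_0$.

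By Lemma 2, we may now apply Lemma 4 to $E_n$ with $\Delta=\max(\delta_n,r_n^2/\rho_0)=O(r_n^2)$, provided that $\Delta\le\rho_0/2$. If $\Delta>\rho_0/2$, it suffices to note that both distances are at most $\operatorname{diam}S$. ∎

### 4.4. Proof of Proposition 1

**(a)** Since $r$ exceeds the reach, some point $c$ with $s=d(c,S)<r$ has two nearest points $p\ne q$ in $S$. Their midpoint $x$ lies in $\mathcal B(c,s)$, so $x\notin S$. For a compact set $A$, put
$$\phi_A(z)=d(z,A)^2-|z-x|^2=\min_{a\in A}\big(|a-x|^2-2\langle a-x,z-x\rangle\big).$$
This is a concave function of $z$.

By (4), $\phi_S(z)\le|p-q|^2/4$, with equality exactly when $p$ and $q$ are both nearest to $z$. In that case $z=p+tu_p=q+tu_q$, and this equation determines $t$. Hence $c$ is the only maximiser of $\phi_S$.

Let $\beta=(r-s)/2$. By Lemma 1, almost surely $\phi_{\mathcal X_n}\to\phi_S$ uniformly on $\overline{\mathcal B}(c,\beta)$. So e.a.s. $\phi_{\mathcal X_n}(z)<\phi_{\mathcal X_n}(c)$ whenever $|z-c|=\beta$, and by concavity whenever $|z-c|\ge\beta$. In particular $\phi_{\mathcal X_n}$ is bounded above. This forces $x\in\mathcal H(\mathcal X_n)$, since otherwise $\phi_{\mathcal X_n}$ would tend to $+\infty$ in a direction separating $x$ from the hull.

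Let $\sigma$ be a Delaunay simplex containing $x$. Identity (4) gives $\phi_{\mathcal X_n}\le v=\phi_{\mathcal X_n}(O_\sigma)$, an extremal property of Delaunay simplices that is well known (compare [14]). Therefore $|O_\sigma-c|<\beta$, and $r_\sigma\le d(c,\mathcal X_n)+\beta<r$ for large $n$.

**(b)** Fix $\tau\in(r,r_S)$. Taylor's formula and the compactness of $\partial S$ give $\beta>0$ such that
$$S\cap\mathcal B(p,\beta)\cap\mathcal B(p+\tau u_p,\tau)=\emptyset\qquad\text{for all }p\in\partial S. \tag{7}$$
The choice of $\tau$ entered Section 4.1 only through (5). If $\sigma$ has diameter less than $\beta/2$, its vertices lie within $\beta$ of the point $p$ used there, and (7) can replace (1). It is thus enough to show that the largest diameter in $\mathcal D_r$ tends to zero almost surely.

We use the fact that a closed set meets a closed ball of radius less than its reach in a connected set [7]. Almost surely no $d+1$ observations have circumradius exactly $r$. Hence $S\cap\overline{\mathcal B}(O_\sigma,r_\sigma)$ is connected for every $\sigma\in\mathcal D_r$.

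Suppose that, along a subsequence, simplices $\sigma_n\in\mathcal D_r(\mathcal X_n)$ have diameter greater than $2\gamma$, where $0<\gamma<\beta$. After extraction, $O_{\sigma_n}\to c$ and a vertex of $\sigma_n$ tends to some $p\in S$. By Lemma 1, $r_{\sigma_n}\to s=d(c,S)$, and $\gamma\le s\le r$. So $p$ is nearest to $c$, and $c=p+su_p$.

For large $n$, the simplex $\sigma_n$ has a vertex inside $\mathcal B(p,\gamma)$ and a vertex outside it. By connectedness, $S\cap\overline{\mathcal B}(O_{\sigma_n},r_{\sigma_n})$ contains a point at distance $\gamma$ from $p$. Passing to the limit gives $y\in S\cap\overline{\mathcal B}(c,s)$ with $|y-p|=\gamma$. But $\overline{\mathcal B}(c,s)\setminus\{p\}\subset\mathcal B(p+\tau u_p,\tau)$, which contradicts (7). ∎

## 5. Conclusion and perspective

Under (H) and for $r$ below the reach, the rates for $D_r$ and for its boundary follow from the single inequality (3). Theorems 1 and 2 use the smoothness of $\partial S$ only through the existence of interior and exterior tangent balls. We have not tried to optimise the constants. The argument says nothing about whether $D_r$ is homeomorphic to $S$, a question raised in [1].
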